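# The Minimax Risk of Heterogeneous Dense Subhypergraph Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense subhypergraph of given size $n$ and given strength is planted in a rank-1 heterogeneous $m$-uniform random hypergraph. We ask where it is hardest to detect, and how hard detection is there. For arbitrary vertex weights, we show that the minimax risk is a Gaussian tail evaluated at the value of an explicit convex program, up to an arbitrarily small relative change in $n$. Under mild regularity, the detection boundary is given by a harmonic sum of the weights of ranks $n$ to $n(n\log n)^{1/m}$. For power-law weights we compute the limiting risk and show that the usual scan test misses the boundary by a polynomial factor. We also give a test that attains the same risk without knowing the weights. The results are new for graphs as well.

**MSC2020:** Primary 62G10; secondary 05C80, 05C65.

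**Keywords:** minimax risk, heterogeneous uniform hypergraph, least favourable prior, adaptive test.

## 1. Introduction

Fix $m\ge2$ and let $\mathcal V=[N]$. The letter $e$ ranges over the $m$-subsets of $\mathcal V$, and $x^e=\prod_{i\in e}x_i$ for a vector $x$. The vertices have weights $0<W_1\le\dots\le W_N$, and $p_e=W^e$. We observe an $m$-uniform hypergraph with independent edge indicators $A_e$. Given $\rho=1+\theta>1$ and $S\subset\mathcal V$, let $\mathbb P_S$ be the law under which $A_e$ has mean $\rho p_e$ if $e\subset S$ and mean $p_e$ otherwise. Put $\mathbb P_0=\mathbb P_\emptyset$. The testing problem is
$$H_0:\ A\sim\mathbb P_0\qquad\text{against}\qquad H_1:\ A\sim\mathbb P_S\ \text{ for some } S \text{ with } |S|=n.\tag{1}$$
The risk of a possibly randomized test $T$, and the minimax risk, are
$$\phi_N(T)=\mathbb P_0(T=1)+\max_{|S|=n}\mathbb P_S(T=0),\qquad R_N=\inf_T\phi_N(T).$$

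This problem was studied by Bogerd, Castro, van der Hofstad and Verzelen [2] for graphs and by Yuan and Shang [10] for hypergraphs. They allow general $p_e$ and a strength $\rho_S$ that depends on the location. Write $A_D=\sum_{e\subset D}A_e$, $\lambda_D=\mathbb E_0A_D$, $h(x)=(1+x)\log(1+x)-x$ and
$$I(S)=\max_{D\subset S}\frac{\lambda_D\,h(\rho_S-1)}{|D|\log(N/|D|)}.\tag{2}$$
Under regularity conditions, their results say that $R_N\to1$ if $\max_SI(S)\le1-\epsilon$, and that a scan test has vanishing risk if $\min_SI(S)\ge1+\epsilon$. These conditions meet when $\rho_S$ is tuned to make $I(S)$ constant. For a single $\rho$, the first concerns the heaviest vertices and the second the lightest. In the power-law example of [10] they are a power of $N$ apart.

We determine what happens in between. Light vertices carry little signal, but a set confined to the very lightest vertices is easy to locate. The hardest alternative balances these two effects. Its distribution is in general far from uniform, and we find it by minimizing a quadratic form over a convex set. In the power-law example, the true boundary is at polynomial distance from both earlier conditions.

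For equal weights, sharp boundaries are due to [1] for graphs and [11] for hypergraphs, following [3] for Gaussian matrices. Recent work on Gaussian arrays gives non-asymptotic rates [8], precise risks [5] and results for heterogeneous signals [9, 12], all with homogeneous noise under the null. The paper [12] also characterizes detection radii for general sets of Gaussian shifts up to constants, through an optimization over all priors. Degree-corrected graphs are treated in [7], whose lower bound assumes weights of a single order.

Several of our tools come from earlier work. Truncating the likelihood ratio, and pairing a scan with an edge count, are from [1, 3]. Choosing a product prior through an extremal problem is the method of [6], applied to heteroscedastic sparse vectors in [4]. Estimating weights from edges that leave the tested set is from [2, 10].

Section 2 finds the minimax risk for known weights, and Section 3 treats unknown weights. The supporting lemmas are in Section 4.

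## 2. Detection boundary when the weights are known

Limits are taken as $N\to\infty$. Throughout the paper we assume
$$\log N=o(n),\qquad W_N\to0,\qquad\theta\to0.\tag{3}$$
The regime $\theta\to0$ is that of Scenario 1 in [10], and we do not treat larger $\theta$. There is no restriction on $W_N/W_1$ or on the shape of the weight sequence. Define
$$w_i=\Big(\frac{\theta^2}{m!}\Big)^{1/m}W_i,\qquad \ell_i=\log\frac in\vee\frac{\log n}{m},\qquad\Lambda=(n\log n)^{1/m}.$$
For nonnegative vectors put
$$|x|=\sum x_i,\quad w(x)=\sum w_ix_i,\quad\ell(x)=\sum\ell_ix_i,\quad\langle x,y\rangle=\sum w_ix_iy_i,\quad\|x\|^2=\langle x,x\rangle.$$
Sets are identified with their indicator vectors. The quantity $\theta^2\sum_ep_ex^e$ is the sum of $\prod w_ix_i$ over ordered $m$-tuples of distinct vertices. Hence
$$\big[w(x)-m\max_iw_ix_i\big]_+^m\le\theta^2\sum_ep_ex^e\le w(x)^m.\tag{4}$$

Informally, $w(D)^m/2$ is the information carried by the edges inside $D$, and $\ell(D)$ is the cost of searching for $D$. Call $\pi\in[0,1]^N$ **hidden** if
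$$w(x)^m\le2\ell(x)\qquad\text{for all }0\le x\le\pi.\tag{5}$$
Multiplying $\pi$ by $t$ multiplies the best constant in (5) by $t^{m-1}$.

The key observation is that the hidden vectors form a compact convex set. Indeed, $(2y)^{1/m}=\inf_{s>0}\{sy+g(s)\}$ with $g(s)=(1-\frac1m)(\frac2{ms})^{1/(m-1)}$. So (5) is equivalent to the linear constraints
$$\sum_i\pi_i[w_i-s\ell_i]_+\le g(s)\qquad\text{for all }s>0.\tag{6}$$
With $\Phi$ the standard normal distribution function, define
$$\sigma(\nu)=\min\{\|\pi\|^m:\ \pi\text{ hidden},\ |\pi|=\nu\},\qquad\Psi(\sigma)=2\Phi(-\sigma/2),\tag{7}$$
where $\min\emptyset=\infty$ and $\Psi(\infty)=0$. The function $\sigma(\cdot)$ is nondecreasing. We also use the weighted edge count
$$Z_\pi=\theta\sum_e\pi^e(A_e-p_e).$$

**Theorem 2.1.** *Under (3), for every fixed $\epsilon\in(0,1)$,*
$$R_N\ge\Psi\big(\sigma((1+\epsilon)n)\big)-o(1).$$

The proof plants each vertex $i$ independently with probability $\pi_i$. It shows that, for a suitable hidden $\pi$, the likelihood ratio is asymptotically a function of $Z_\pi$ alone.

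*Proof of Theorem 2.1.* It suffices to argue along subsequences, so we may assume that $\sigma((1+\epsilon)n)$ has a finite limit. Put $\delta=\epsilon/6$ and $\tau=\delta/8$, and take $\pi$ from Lemma 4.1. We may assume $\|\pi\|^2\to q$. With $\sigma_0^2=q^m$, it is enough to prove $\liminf R_N\ge\Psi(\sigma_0)$.

Let $S,S'$ be independent random sets, each containing the vertices independently with probabilities $\pi_i$. Write $\mathbf E$ for expectation over these sets. Take the family $\mathcal G$ from Lemma 4.2 and the constant $c$ from Lemma 4.3.

*Truncation.* The likelihood ratio of $\mathbb P_D$ to $\mathbb P_0$ is
$$L_D=\prod_{e\subset D}\Big(1+\theta\,\frac{A_e-p_e}{1-p_e}\Big).$$
A second-order expansion of each factor gives, for fixed $k>1$ and uniformly in $D$,
$$\log\mathbb E_0L_D^k\le(1+o(1))\frac{k(k-1)}2\,\theta^2\lambda_D.\tag{8}$$
Let $\Gamma_S$ be the event that $\log L_D\le(\frac12+\tau)w(D)^m$ for all $D\subset S$ with $w(D)\ge c\Lambda$. For $D\subset S$ we have $\mathbb E_SL_D^\tau=\mathbb E_0L_D^{1+\tau}$. Markov's inequality, (4) and (8) therefore give, uniformly over $S\in\mathcal G$,
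$$\mathbb P_S(\Gamma_S^c)\le2^{3n}\exp\{-(\tau^2/2-o(1))c^mn\log n\}\to0.$$
Set $\tilde L=\mathbf E[L_S1_{\Gamma_S}1_{S\in\mathcal G}]$.

*Reduction to $\tilde L$.* Choose an $n$-subset $S^-\subset S$ for each $S\in\mathcal G$, and put $S^-=[n]$ otherwise. The likelihood ratio test $T$ of $\mathbb P_0$ against $\mathbf E\,\mathbb P_{S^-}$ is increasing in $A$. Thus $\mathbb P_{S^-}(T=0)\ge\mathbb P_S(T=0)$ for $S\in\mathcal G$, and
$$R_N\ge\mathbb P_0(T=1)+\mathbf E\,\mathbb P_{S^-}(T=0)\ge\mathbb E_0[1\wedge\tilde L].\tag{9}$$

*Second moment.* Let $D=S\cap S'$. Then $L_SL_{S'}$ is $L_D^2$ times an independent factor of mean one. By (4), (8) and Lemma 4.3, the pairs with $w(D)<c\Lambda$ contribute at most $\exp(\sigma_0^2)+o(1)$ to $\mathbb E_0\tilde L^2$.

If $w(D)\ge c\Lambda$, the definition of $\Gamma_S$ gives
$$\mathbb E_0[L_SL_{S'}1_{\Gamma_S}]\le\exp\{(\tfrac12+\tau)w(D)^m\}.$$
Given $S$, the overlap equals $D$ with probability at most $\prod_{i\in D}\pi_i$. By Lemma 4.2, these pairs contribute at most $(2K)^{3n}\exp(-\tau c^mn\log n)=o(1)$. Hence
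$$\limsup\mathbb E_0\tilde L^2\le\exp(\sigma_0^2).\tag{10}$$

*The limit of $\tilde L$.* Lemma 4.3 gives $\max_iw_i\pi_i\to0$. By (4), the variance of $Z_\pi$ tends to $\sigma_0^2$ under $\mathbb P_0$ and under every $\mathbb P_S$. The variable $\langle\pi,S\rangle$ has mean $\|\pi\|^2$ and variance at most $\|\pi\|^2\max_iw_i\pi_i$. So (4) also gives $\mathbb E_SZ_\pi\to\sigma_0^2$ in probability.

The summands of $Z_\pi$ are bounded by $\theta\to0$. By Lindeberg's theorem, $Z_\pi$ converges in law to $\mathcal N(0,\sigma_0^2)$ under $\mathbb P_0$ and to $\mathcal N(\sigma_0^2,\sigma_0^2)$ under $\mathbf E\,\mathbb P_S$.

Put $Y=\exp(Z_\pi-\sigma_0^2/2)$. Each fixed exponential moment of $Z_\pi$ is bounded under $\mathbb P_0$, so $\mathbb E_0Y^2\to\exp(\sigma_0^2)$. Fatou's lemma gives
$$\liminf\mathbb E_0[\tilde LY]=\liminf\mathbf E\,\mathbb E_S[Y1_{\Gamma_S}1_{S\in\mathcal G}]\ge\exp(\sigma_0^2).$$
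Together with (10), this yields $\mathbb E_0(\tilde L-Y)^2\to0$. Since $\mathbb E_0[1\wedge Y]\to\Psi(\sigma_0)$, the theorem follows from (9). ∎

We now construct a matching test. Let $\delta=\epsilon/6$, $b=n\sqrt{\log n}$ and
$$\mathcal D=\{D\subset\mathcal V:\ \theta^2\lambda_D\ge2(1+2\delta)(\ell(D)+b)\}.$$
Let $\pi^*$ attain $\sigma_*=\sigma((1-\epsilon)n)$. The test $T_\epsilon$ rejects if
$$A_D\ge\big(1+(1-\delta/4)\theta\big)\lambda_D\ \text{ for some }D\in\mathcal D,\qquad\text{or}\qquad Z_{\pi^*}>\sigma_*^2/2.\tag{11}$$
The second criterion is omitted when $\sigma_*=\infty$. As in [2, 10], the scan is an exhaustive search.

**Theorem 2.2.** *Under (3), for every fixed $\epsilon\in(0,1)$,*
$$R_N\le\phi_N(T_\epsilon)\le\Psi\big(\sigma((1-\epsilon)n)\big)+o(1).$$

*Proof of Theorem 2.2.* Bennett's inequality states that $\mathbb P_0(A_D\ge(1+x)\lambda_D)\le\exp(-\lambda_Dh(x))$. We have $h(x)\sim x^2/2$ as $x\to0$, and $(1-\delta/4)^2(1+2\delta)>1+\delta$. So the null probability that the scan rejects is eventually at most
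$$\sum_D\mathrm e^{-(1+\delta)\ell(D)-b}\le\exp\Big\{-b+\sum_i\Big(1\wedge\frac ni\Big)^{1+\delta}\Big\}\le\mathrm e^{-b+n+n/\delta}\to0.$$
If $S$ contains some $D\in\mathcal D$, then $\theta^2\lambda_D\ge b\to\infty$. Chebyshev's inequality shows that the scan rejects with $\mathbb P_S$-probability tending to one.

Suppose that $S$ contains no member of $\mathcal D$. Lemma 4.4 gives $S_0\subset S$ with $\max_{S_0}w_i\le\eta\to0$, and a hidden $\pi\le1_{S_0}$ of mass $(1-\epsilon)n$. In particular $\sigma_*<\infty$. Since $\pi^*$ is the point of least norm in a convex set containing $\pi$,
$$\langle\pi^*,S\rangle\ge\langle\pi^*,S_0\rangle\ge\langle\pi^*,\pi\rangle\ge\|\pi^*\|^2.$$
Keeping only the ordered tuples whose last $m-1$ entries lie in $S_0$, we obtain
$$\mathbb E_SZ_{\pi^*}\ge\langle\pi^*,S\rangle\,\big[\|\pi^*\|^2-m\eta\big]_+^{m-1}.\tag{12}$$

Pass to a subsequence on which $\sigma_*$ converges in $[0,\infty]$. If the limit is zero, the claim holds because an increasing test has risk at most one. Otherwise (12) is at least $(1-o(1))\sigma_*^2$.

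Under every hypothesis, $Z_{\pi^*}$ has variance at most $(1+\theta)\sigma_*^2$ and summands bounded by $\theta$. A deviation of $(\frac12-o(1))\sigma_*^2$ from its mean in a given direction therefore has probability at most $\Phi(-\sigma_*/2)+o(1)$. This follows from Lindeberg's theorem if the limit is finite, and from Chebyshev's inequality otherwise. Adding the two errors completes the proof. ∎

Theorems 2.1 and 2.2 determine the minimax risk for every weight sequence, up to replacing $n$ by $(1\pm\epsilon)n$. The next two corollaries follow from them and from the evaluations of $\sigma$ in Lemmas 4.5 and 4.6. Put
$$M=N\wedge\lfloor n(n\log n)^{1/m}\rfloor.$$

**Corollary 2.3.** *Assume (3), $2n\le N$, $\log N=O(\log n)$ and $W_{2n}=O(W_{\lceil n/2\rceil})$. Let*
$$\theta_*=\Big(\frac1{n^2}\sum_{i=n}^{M}\frac1{W_i}\Big)^{m/2}.$$
*Then $R_N\to1$ if $\theta/\theta_*\to0$, and $R_N\to0$ if $\theta/\theta_*\to\infty$.*

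Thus the weights of rank above $M$ do not affect the order of the boundary.

**Corollary 2.4.** *Assume (3), $n\Lambda=o(N)$ and $W_i=W_N(i/N)^a$ with fixed $0<a<1$. If*
$$z_N:=\frac{\theta^2n^{m-1}W_M^m}{\log n}\to z\in(0,\infty),$$
*then $R_N\to2\Phi\big(-\tfrac12\sqrt{c_{a,m}z^{1/a}}\big)$, where $c_{a,m}>0$ is given in (17).*

The argument of $\Phi$ is proportional to $\theta^{1/a}$ rather than to $\theta$. The reason is that a stronger signal must retreat to fewer, lighter vertices in order to stay hidden.

The example in [10] has $n=\sqrt N$ and weights of this form, which we scale so that (3) holds. The impossibility condition based on (2) requires $z_N=O((\log n/n^{m-1})^a)$. The detection condition requires $z_N$ of order at least $(n\log n)^a$. The transition actually occurs at $z_N\asymp1$.

In this example the scan test of [2, 10] is powerless whenever $z_N=o((n\log n)^a)$. That test rejects on a union of events $E_D$, $|D|\le n$. Each $E_D$ depends on $A_D$ alone and satisfies $\mathbb P_0(E_D)\le(|D|/N)^{(1+\epsilon')|D|}$ for a fixed $\epsilon'>0$. For $S=[n]$ we have $\theta^2\lambda_{D\cap S}=o(|D|\log N)$. Hölder's inequality and (8) then give
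$$\mathbb P_S(E_D)\le\mathbb P_0(E_D)^{1-1/k}\exp\{o(|D|\log N)\}.$$
For a large fixed $k$, the sum over $D$ tends to zero.

## 3. An adaptive test

Now suppose that $n$ and $\theta$ are given, but neither the weights nor their order is known. Assume
$$\frac{\sum_{i>N-n}W_i}{\sum_iW_i}=o\big((n\log N)^{-1/m}\big),\qquad\frac{\theta^2W_1(\sum_iW_i)^{m-1}}{\log N}\to\infty.\tag{13}$$
The second condition is a lower bound on the expected degrees. For equal weights the first reads $n^{m+1}\log N=o(N^m)$. Some such restriction is needed: for graphs with $n\ge N^{2/3+c}$, even an unknown edge density changes the boundary [1].

In the example above, (13) holds at the boundary for every $0<a<1$. The adaptation condition of [10] requires $a<1/(2m+2)$ there.

Let $\epsilon'=\epsilon/4$ and $n'=\lceil(1-\epsilon')n\rceil$. Assign the vertices independently to $V_1,V_2,U$ with probabilities $\epsilon'/3,\ \epsilon'/3,\ 1-2\epsilon'/3$. For $i\in U$, let $Y_{ij}$ count the edges formed by $i$ and $m-1$ vertices of $V_j$. Define
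$$\widetilde W_i=\frac{(m-1)!\,Y_{i1}}{(m!A_{V_1})^{(m-1)/m}},\qquad\widehat p_e=A_U\,\frac{\prod_{i\in e}Y_{i2}}{\sum_{e'\subset U}\prod_{i\in e'}Y_{i2}}\quad(e\subset U).$$
Sort $U$ by $\widetilde W$. Construct $\mathcal D,\pi^*,\sigma_*$ as in Section 2 from $(U,\widetilde W,n',\epsilon')$, and call them $\widehat{\mathcal D},\widehat\pi,\widehat\sigma$. The test $\widehat T_\epsilon$ applies (11) to these objects, with $\widehat p_e$ in place of $p_e$ in both inequalities. It accepts if $A_{V_1}$ or some $Y_{ij}$ is zero.

**Theorem 3.1.** *Assume (3) and (13). Fix $\epsilon\in(0,1)$ and suppose $\liminf\sigma((1-\epsilon)n)>0$. Then*
$$\phi_N(\widehat T_\epsilon)\le\Psi\big(\sigma((1-\epsilon)n)\big)+o(1).$$

If $\sigma((1-\epsilon)n)\to0$, a constant test attains this bound. So under (13) the guarantee of Theorem 2.2 does not require knowledge of the weights.

*Proof of Theorem 3.1.* Consider any sequence of sets $S$ of size $n$, or $S=\emptyset$ for the null. Put $\omega=w(\mathcal V)$. By (13), $w_N/\omega\to0$, $w(S)/\omega\to0$ and $w_1\omega^{m-1}/\log N\to\infty$. With probability tending to one, each of $V_1,V_2,U$ has $w$-weight of order $\omega$, and $|S\cap U|\ge n'$ under $H_1$. Condition on such a partition.

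*Accuracy of the estimates.* Write $Y_{ij}=\kappa_jW_i(1+\xi_{ij})$, where
$$\kappa_j=\sum_{f\subset V_j,\,|f|=m-1}\ \prod_{k\in f}W_k\sim\frac{(\sum_{k\in V_j}W_k)^{m-1}}{(m-1)!}.$$
The $\xi_{ij}$ are independent, and
$$\mathbb E\xi_{ij}=O\big(\theta(w(S)/\omega)^{m-1}\big)1_{i\in S},\qquad\operatorname{Var}\xi_{ij}=O\Big(\frac{\theta^2}{w_i\omega^{m-1}}\Big).\tag{14}$$
Bernstein's inequality and a union bound give $\max|\xi_{ij}|=o_P(\theta)$. Chebyshev's inequality gives
$$A_U/\lambda_U-1=\theta\,O_P\big((w(S)/\omega)^m+\omega^{-m/2}\big)=o_P(\theta),\tag{15}$$
and likewise for $V_1$. Hence, uniformly in $i$ and $e$,
$$\widetilde W_i=(1+o_P(1))W_i,\qquad\widehat p_e=(1+o_P(\theta))p_e.$$
Condition also on an outcome of $\widetilde W$ with uniform relative error $o(1)$. The $Y_{i2}$ and the edges inside $U$ are independent of $\widetilde W$.

The $j$th smallest estimated weight is at least $(1-o(1))W_j$, and replacing $n$ by $n'$ changes $\ell_j$ by a factor $1+o(1)$. Index $\widehat\pi$ by rank and scale it down to mass $(1-\epsilon)n$. The scaling factor is bounded away from one, so the result is hidden for the true weights and has smaller norm. Therefore $\widehat\sigma\ge\sigma((1-\epsilon)n)$.

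*The scan.* Its analysis in Theorem 2.2 is unaffected by relative errors $o(1)$ in the definition of $\mathcal D$ and $o(\theta)$ in the rejection threshold. It remains to treat the weighted count, under the null and when $S\cap U$ contains no member of $\widehat{\mathcal D}$.

*The weighted count.* Let $\mu=\mathbb E_SZ_{\widehat\pi}$. Under the alternative, Lemma 4.4 applies to any $n'$ vertices of $S\cap U$. Since $\widehat\sigma$ is bounded below, (12) gives $\mu\ge(1-o(1))\widehat\sigma^2$ and $\langle\widehat\pi,S\rangle=O(\mu)$. The test uses $Z_{\widehat\pi}-\Delta$, where $\Delta=\theta\sum_e\widehat\pi^e(\widehat p_e-p_e)$. We claim that $\Delta=o_P(\widehat\sigma^2+\mu)$.

For $x\in[0,1]^U$ put
$$G(x)=\theta\sum_{e\subset U}p_ex^e\Big(\prod_{i\in e}(1+\xi_{i2})-1\Big).$$
We bound its mean by (14), and its variance by (14) and the Efron–Stein inequality. This gives
$$G(x)=w(x)^{m-1}\,O_P\Big((w(S)/\omega)^{m-1}\langle x,S\rangle+\omega^{-(m-1)/2}\|x\|\Big).\tag{16}$$
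Now $\widehat p_e=Fp_e\prod_{i\in e}(1+\xi_{i2})$ with $F=A_U/(\lambda_U+G(1_U)/\theta)$. By (15) and (16), $F-1$ satisfies the bound in (15). With $B=w(\widehat\pi)$, inequality (4) gives
$$|\Delta|\le F\,|G(\widehat\pi)|+|F-1|\,B^m/\theta.$$

Since $\widehat\pi$ is hidden for $\widetilde W$, we have $B=O((n\log N)^{1/m})$. Both $B$ and $w(S)$ are at most $\sum_{i>N-n}w_i$. So (13) gives $B^2/\omega\to0$ and $Bw(S)/\omega\to0$. Substituting these limits,
$$\Delta=o_P\big(1+\|\widehat\pi\|+\langle\widehat\pi,S\rangle\big)=o_P(\widehat\sigma^2+\mu).$$

Outside an event of vanishing probability, each type of error thus requires a one-sided deviation of $Z_{\widehat\pi}-\mu$ of size at least $(\frac12-o(1))\widehat\sigma^2$. Its variance is at most $(1+o(1))\widehat\sigma^2$. As in Theorem 2.2, each error has probability at most $\Phi(-\widehat\sigma/2)+o(1)$. The inequality $\widehat\sigma\ge\sigma((1-\epsilon)n)$ completes the proof. ∎

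## 4. Proof of additional lemmas

We keep $\delta=\epsilon/6$. Note that $\frac1m\log n\le\ell_i\le\log N$.

**Lemma 4.1.** *There is $K=K(m,\epsilon)\ge1$ such that, if $N$ is large and $\sigma((1+\epsilon)n)<\infty$, some $\pi\in[0,1]^N$ satisfies:*

- *(a) $(1+\delta)n\le|\pi|\le2n$ and $\|\pi\|^m\le\sigma((1+\epsilon)n)$;*
- *(b) $w(x)^m\le2(1-\delta)\ell(x)$ for all $0\le x\le\pi$;*
- *(c) $\pi_i\le Kn/i$ for all $i$;*
- *(d) $w_i\le r\ell_i$ whenever $\pi_i>0$, where $r=K\Lambda^{1-m}$.*

*Proof.* Let $\pi^0$ attain $\sigma((1+\epsilon)n)$. We first spread its mass over slightly lighter vertices. Put $P_{ij}=1/\lceil\delta i\rceil$ if $i>\sqrt n$ and $(1-\delta)i<j\le i$, and $P_{ij}=0$ otherwise. The nonzero rows of $P$ sum to one. Its columns sum to at most $(1-\delta)^{-1}+o(1)\le1+2\delta$.

Let $\pi^1_j=\sum_i\pi^0_iP_{ij}$. Then $\pi^1_j\le(1+2\delta)\wedge\frac{2n}{\delta j}$ and $|\pi^1|\ge(1+6\delta)n-\sqrt n$. Cauchy–Schwarz and the monotonicity of $w$ give $\|\pi^1\|^2\le(1+2\delta)\|\pi^0\|^2$.

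Given $x_j=u_j\pi^1_j$ with $u_j\in[0,1]$, put $y_i=\pi_i^0\sum_jP_{ij}u_j\le\pi^0_i$. When $P_{ij}>0$ we have $w_j\le w_i$ and $\ell_i\le\ell_j+1$. Hence
$$w(x)^m\le w(y)^m\le2\ell(y)\le(2+o(1))\ell(x).$$
It follows that $\pi^2=\pi^1/(1+2\delta)$ lies in $[0,1]^N$, satisfies (a)–(c), and has mass at least $(1+2\delta)n$.

Finally, remove from $\pi^2$ a part $x$ of mass $\delta n$ on which $w_i/\ell_i$ is largest. If $r_0$ is the largest remaining ratio, then $r_0\ell(x)\le w(x)\le(2\ell(x))^{1/m}$. Since $\ell(x)\ge\delta\Lambda^m/m$, this gives (d). ∎

In the next two lemmas, $\pi$ is as in Lemma 4.1 and $\|\pi\|^2\to q<\infty$. The sets $S,S'$ are independent samples from the product law with marginals $\pi$.

**Lemma 4.2.** *There is a family $\mathcal G$ with $\Pr(S\in\mathcal G)\to1$ and the following property. For each fixed $c>0$ and large $N$, every $S\in\mathcal G$ has $n\le|S|\le3n$ and*
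$$\prod_{i\in D}\pi_i\le K^{3n}\exp\{-(\tfrac12+\tfrac\delta4)w(D)^m\}\qquad\text{for all }D\subset S\text{ with }w(D)\ge c\Lambda.$$

*Proof.* The bounds on $|S|$ hold with probability tending to one, by (a). Choose $\gamma>0$ with $2(1-\delta)\mathrm e^{\gamma(m-1)}=2-\delta$. Put $t=\gamma/\log N$ and $\psi(y)=((2-\delta)y)^{1/m}$.

Reveal the vertices in decreasing order of $w_i/\ell_i$. Since $t\ell_i\le\gamma$, the partial products of $\exp\{t\ell_i(1_{i\in S}-\mathrm e^\gamma\pi_i)\}$ form a supermartingale. By the maximal inequality, with probability at least $1-\mathrm e^{-tn}\to1$,
$$\sum_{i\in S:\,w_i>u\ell_i}\ell_i\le\mathrm e^\gamma\sum_{i:\,w_i>u\ell_i}\pi_i\ell_i+n\qquad\text{for all }u>0.$$
Integrating over $s<u<r$ and using (d), we get for all $s>0$
$$\sum_{i\in S}[w_i-s\ell_i]_+\le\mathrm e^\gamma\sum_i\pi_i[w_i-s\ell_i]_++nr\le\sup_{y\ge0}\{\psi(y)-sy\}+nr.$$
The last step holds because (b) gives $w(x)\le\psi(\ell(x))$ for $0\le x\le\mathrm e^\gamma\pi$. For nonempty $D\subset S$, take $s=\psi'(\ell(D))$. By concavity, $w(D)\le\psi(\ell(D))+nr$. Here $nr=K\Lambda/\log n=o(\Lambda)$.

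Let $C=\{i:\pi_i>K\mathrm e^{-\ell_i}\}$. By (c), $\pi_i>n^{-1/m}$ on $C$, so $\mathbf Ew(S\cap C)\le n^{1/m}\|\pi\|^2=o(\Lambda)$. Thus, on a family $\mathcal G$ of probability tending to one, the size bounds hold and
$$w(D)\le\psi(\ell(D\setminus C))+o(\Lambda)\qquad\text{uniformly over }D\subset S.$$
If $w(D)\ge c\Lambda$, this gives $\ell(D\setminus C)\ge(\frac12+\frac\delta4)w(D)^m$, because $\frac1{2-\delta}>\frac12+\frac\delta4$. Finally, $\prod_{i\in D}\pi_i\le K^{3n}\mathrm e^{-\ell(D\setminus C)}$. ∎

**Lemma 4.3.** *We have $\max_iw_i\pi_i\to0$. Moreover, there is $c>0$ such that $X=w(S\cap S')$ satisfies, for every sequence $\kappa\to1$,*
$$\limsup\mathbf E\big[\exp(\kappa X^m)1_{X<c\Lambda}\big]\le\exp(q^m).$$

*Proof.* Consider $i$ with $\pi_i>0$. If $\ell_i\le4\log n$, then $w_i\le v:=4r\log n=4K\Lambda/n\to0$. Otherwise $\pi_i\le K\mathrm e^{-\ell_i}$ by (c). In that case $w_i\pi_i\le Kr\to0$, and $\pi_i^2\mathrm e^{tw_i}\le K\pi_in^{-2}$ for $0\le t\le1/(2r)$. This proves the first claim. For such $t$ it also gives
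$$\log\mathbf E\,\mathrm e^{tX}\le\sum_i\pi_i^2(\mathrm e^{tw_i}-1)\le\|\pi\|^2\,\frac{\mathrm e^{tv}-1}v+\frac{2K}n.$$
Taking $t$ fixed and arbitrarily large shows that $X\le q+o_P(1)$.

Let $\bar q=q+1$ and $c^{m-1}=1/(32mK)$. For $(\mathrm e\bar q)^2\le x\le c\Lambda$, the choice $t=v^{-1}\log(x/\bar q)$ is admissible and yields
$$\Pr(X\ge x)\le2\exp\Big(-\frac{x\log x}{2v}\Big)\le2\exp(-4x^m).$$
The last inequality holds because $x^{m-1}/\log x$ increases on this range and is at most $mc^{m-1}\Lambda^{m-1}/\log n=1/(8v)$ at its right end. Hence $\exp(\kappa X^m)1_{X<c\Lambda}$ is bounded in $L^2$. The lemma follows by uniform integrability. ∎

**Lemma 4.4.** *There is a sequence $\eta\to0$ such that the following holds for large $N$, uniformly in the weights. If $|S|=n$ and $S$ contains no member of $\mathcal D$, then there are $S_0\subset S$ with $\max_{S_0}w_i\le\eta$ and a hidden $\pi\le1_{S_0}$ with $|\pi|=(1-\epsilon)n$.*

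*Proof.* Let $k=\lceil\delta n\rceil$, and let $D_1$ consist of the $k$ heaviest vertices of $S$. As $D_1\notin\mathcal D$,
$$m!\binom km\min_{D_1}w_i^m\le3(n\log N+b).$$
So on $S\setminus D_1$ we have $w_i\le\eta$, where $\eta^m=O(n^{1-m}\log N)=o(1)$. By (4) and $b=o(n\log n)$, every $D\subset S\setminus D_1$ with $\ell(D)\ge\frac km\log n$ satisfies
$$w(D)^m\le2(1+3\delta)\ell(D).\tag{$*$}$$

Let $D_2$ consist of the $k$ vertices of $S\setminus D_1$ with largest $w_i/\ell_i$, and put $S_0=S\setminus(D_1\cup D_2)$. Then $D_2$ satisfies $(*)$. If $D\subset S_0$ and $0<\ell(D)<\ell(D_2)$, we have $w(D)/\ell(D)\le w(D_2)/\ell(D_2)$, and so $w(D)^m/\ell(D)\le w(D_2)^m/\ell(D_2)$. Thus $(*)$ holds for all $D\subset S_0$.

The function $w(x)^m-2(1+3\delta)\ell(x)$ is convex, so $(*)$ extends to all $0\le x\le1_{S_0}$. Take $\pi=t1_{S_0}$ with $t=(1-\epsilon)n/(n-2k)\le1/(1+3\delta)$. ∎

**Lemma 4.5.** *In the setting of Corollary 2.3, $\sigma(3n/2)\to0$ if $\theta/\theta_*\to0$, and $\sigma(3n/4)\to\infty$ if $\theta/\theta_*\to\infty$.*

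*Proof.* Put $\zeta=n^2/\sum_{i=n}^Mw_i^{-1}\asymp(\theta/\theta_*)^{2/m}$. The assumption on $W_{2n}$ gives
$$\sum_{i\le M}(w_i\vee w_{2n})^{-1}\asymp\sum_{n/2<i\le M}w_i^{-1}\asymp n^2/\zeta.$$

Suppose $\zeta\to0$. Set $\pi_i=t/(w_i\vee w_{2n})$ for $i\le M$ and $\pi_i=0$ otherwise, with $t\asymp\zeta/n$ chosen so that $|\pi|=2n$. The first $2n$ entries are equal and maximal, so $\pi_i\le1$. Also $\|\pi\|^2\le2nt=O(\zeta)$ and $w(\pi)\le tM=O(\zeta\Lambda)$.

Remove the heaviest part of mass $n/2$. On the remaining support $w_i=O(\zeta\Lambda/n)$. Every $x$ below the remainder therefore has $w(x)^m=O(\zeta^m|x|\log n)=o(\ell(x))$. The remainder is hidden, which proves the first claim.

Suppose $\zeta\to\infty$, and let $\pi$ be hidden with mass $3n/4$. If its mass beyond $M$ were at least $n/8$, then $M=\lfloor n\Lambda\rfloor$, and (5) would give $w_M=O(\Lambda/n)$. This would force $\zeta\le n^2w_M/(M-n)=O(1)$. Hence $\pi$ has mass at least $n/8$ on $(n/2,M]$. By Cauchy–Schwarz, $\|\pi\|^2$ is at least a constant multiple of $\zeta$. ∎

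To define the constant in Corollary 2.4, let
$$J(y)=\frac{\big(\int_y^1(1-x^a)\,dx\big)^m}{\int_y^1(x^{-a}-1)\,dx},\qquad0\le y<1.$$
This function increases near $0$ and tends to $0$ at $1$, so it has a maximizer $u\in(0,1)$. Put
$$f(x)=x^{-a}[1-(x\vee u)^a]_+,\qquad I_1=\int_0^1f,\qquad I_2=\int_0^1x^af(x)^2\,dx,$$
$$c_{a,m}=\frac1{m!}\Big(\frac{I_2}{I_1^2}\Big)^m\Big(\frac{2(m-1)!\,I_1^{m-1}}{J(u)}\Big)^{1-1/a}.\tag{17}$$

**Lemma 4.6.** *In the setting of Corollary 2.4, for every fixed $\alpha>0$,*
$$\sigma(\alpha n)^2\to\alpha^{m+1+(m-1)/a}\,c_{a,m}\,z^{1/a}.$$

*Proof.* Let $\nu=\alpha n$, and extend $w_y$ and $\ell_y$ to real $y>0$ by their formulas. Define $M_0$, $\beta$ and $\varphi$ by
$$w_{M_0}^m=\frac{2\log n}{mJ(u)}\Big(\frac{I_1}\nu\Big)^{m-1},\qquad\beta=\frac\nu{M_0I_1},\qquad\varphi(y)=\beta f(y/M_0).$$
Then $M_0\asymp M=o(N)$, $\beta\to0$ and $\int\varphi=\nu$. Put $Q=\int w_y\varphi(y)^2dy=\beta^2M_0w_{M_0}I_2$. Substitution shows that $Q^m$ tends to the limit in the statement. It remains to prove $\sigma(\nu)^{2/m}\sim Q$.

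*Upper bound.* Among functions $0\le\chi\le x^{-a}-1$ on $(0,1)$ with a given integral, $\int x^a\chi$ is largest for $\chi=(x^{-a}-1)1_{[y,1]}$. Hence $(\int x^a\chi)^m\le J(u)\int\chi$ whenever $0\le\chi\le f$. After rescaling,
$$\Big(\int w_y\chi(y)\,dy\Big)^m\le\frac{2\log n}m\int\chi\qquad\text{for }0\le\chi\le\varphi,\tag{18}$$
with equality for $\chi=\varphi1_{[uM_0,M_0]}$.

So $\pi_i=1\wedge\int_i^{i+1}\varphi$ is hidden. It has $\|\pi\|^2\le Q$ by Jensen's inequality. Its mass is $(1-o(1))\nu$, because $\beta\to0$, $M_0\to\infty$ and $f$ is integrable. Applying this with a slightly larger $\alpha$ gives $\sigma(\nu)^{2/m}\le(1+o(1))Q$.

*Lower bound.* Write $w_-=w_{uM_0}$, $w_+=w_{M_0}$ and $d(y)=[w_y\wedge w_+-w_-]_+$. Then
$$w_y\varphi(y)=\beta\,(w_+-w_--d(y)).$$
Let $s=mw_-/\log n$, $k=\int_{uM_0}^{M_0}\varphi$ and $B=\int_{uM_0}^{M_0}w_y\varphi(y)\,dy$. The equation $J'(u)=0$ gives $B=mw_-k$, and equality in (18) gives $B^m=\frac{2k}m\log n$. Therefore $B^{m-1}=2/(ms)$, and
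$$g(s)=B-w_-k=\int d(y)\varphi(y)\,dy.$$

For $y\le M_0$ we have $s\ell_y=(1+o(1))w_-$. For $y\ge M_0$ the function $w_y-s\ell_y$ is increasing, since $s=o(w_+)$. Thus $d(i)\le[w_i-s\ell_i]_++o(w_+)$ uniformly in $i$. By (6), every hidden $\pi$ of mass $\nu$ satisfies
$$\sum_iw_i\varphi(i)\pi_i\ge\beta\big((w_+-w_-)\nu-g(s)-o(w_+\nu)\big)=(1-o(1))Q.$$
Since $w_y\varphi(y)^2$ is nonincreasing, $\sum_iw_i\varphi(i)^2\le Q$. Cauchy–Schwarz now gives $\|\pi\|^2\ge(1-o(1))Q$. ∎

## References

[1] E. Arias-Castro and N. Verzelen. Community detection in dense random networks. *Ann. Statist.* 42 (2014), 940–969.

[2] K. Bogerd, R. M. Castro, R. van der Hofstad and N. Verzelen. Detecting a planted community in an inhomogeneous random graph. *Bernoulli* 27 (2021), 1159–1188.

[3] C. Butucea and Yu. I. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19 (2013), 2652–2688.

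[4] J. Chhor, R. Mukherjee and S. Sen. Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. arXiv:2211.08580.

[5] S. Goswami and R. Mukherjee. Sharp minimax risks and phase transitions in sparse submatrix detection. arXiv:2605.31583.

[6] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[7] J. Jin, Z. T. Ke, P. Turner and A. R. Zhang. Phase transition for detecting a small community in a large network. arXiv:2303.05024.

[8] P. Knight and J. Chhor. Minimax optimal submatrix detection: sharp non-asymptotic rates. arXiv:2605.09569.

[9] M. Oren-Loberman, D. Jerbi, T. Bendory and W. Huleihel. Inhomogeneous submatrix detection. arXiv:2603.09602.

[10] M. Yuan and Z. Shang. Heterogeneous dense subhypergraph detection. arXiv:2104.04047.

[11] M. Yuan and Z. Shang. Sharp detection boundaries on testing dense subhypergraph. arXiv:2101.04584.

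[12] Z. Zheng and Y. Wang. Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
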